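# AN h-PRINCIPLE FOR THE SLUTSKY CONDITIONS AND CONTINUOUS STRICTLY QUASIMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous operators on an open subset of $\mathbb R^n$, $n\ge3$, normalized to have last component one. Symmetry of the compensated derivative (the Slutsky matrix) is the classical test for such an operator to derive from a function. We prove that every such operator is a uniform limit of locally $\frac12$-Hölder operators whose compensated derivative exists everywhere, is continuous and is symmetric. For a $C^1$ operator, the derivative changes by at most a dimensional constant times a prescribed bound on its antisymmetric part. If the domain is convex, the symmetric part is positive definite and the antisymmetric part is small relative to it, then the approximating operators are strictly quasimonotone, yet they can be chosen to have no potential on any open set. The same approximation holds with smooth operators whose asymmetry tends uniformly to zero. For these sequences, the exponent $\frac12$ and the order of the estimate are optimal.

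## 1. Introduction

Generalized convex functions model utility, and generalized monotone operators model demand. Daniilidis and Garcia Ramos [5] showed that the correspondence between the two does not stop at the locally Lipschitz class: a continuous function is (semi-)strictly quasiconvex exactly when its subdifferential is variationally (semi-)strictly quasimonotone. Their theorems start from a function. In consumer theory one starts from the operator, and has to decide whether there is a function behind it.

For smooth operators the test is classical. Differentiating the operator along its own kernel gives a matrix, the *compensated derivative*, which for a demand function is minus the Slutsky matrix. Positive definiteness yields the weak axiom of revealed preference, and symmetry then yields a utility function (see [9], [11], [3]). The test remains valid for locally Lipschitz demand [7]. The size of the antisymmetric part is also used to measure how far a consumer is from rationality (see [10], [1]).

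The compensated derivative involves no differentiation across the kernel, so it makes sense for operators that are only continuous. It is natural to ask what its symmetry, exact or approximate, says in that class.

In this work we show that symmetry alone imposes no restriction that survives uniform limits. In every dimension $n\ge3$, the normalized operators with a continuous and everywhere symmetric compensated derivative are uniformly dense among all normalized continuous operators. As in Nash's theorem on $C^1$ isometric embeddings [13], the statement is quantitative: the asymmetry of a $C^1$ operator can be removed at the cost of a proportional change in the symmetric part.

Positive definiteness is therefore preserved whenever the asymmetry is at most a dimensional constant $c_n>0$ times the symmetric part. Under this restriction, a consumer who does not maximize utility is a uniform limit of consumers who satisfy all the Slutsky conditions at every price and income. The same consumer is also a limit of smooth consumers whose Slutsky matrices stay locally bounded and negative definite while their asymmetry tends uniformly to zero. We do not compute $c_n$. We do not know whether the restriction can be dropped if the approximating matrices are allowed to be unbounded.

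Section 2 contains the notation and the classical test. In Section 3 we prove the approximation theorem (Theorem 7) and apply it to strictly quasimonotone operators (Corollary 8) and to demand functions (Corollary 9). We close with the two optimality statements (Proposition 10).

## 2. Notation and basic definitions

In what follows $n=d+1\ge3$, the set $\Omega\subset\mathbb R^n$ is open, and points are written $x=(\xi,s)\in\mathbb R^d\times\mathbb R$. We write $|\cdot|$ for the Euclidean norm and the operator norm, and $|\cdot|_\infty$ for the maximum norm.

A *tolerance* is a positive continuous function on $\Omega$. A *metric* is a continuous field $g$ of symmetric positive definite $d\times d$ matrices. For a matrix $R$ we set
$$|R|_g:=|g^{-1/2}Rg^{-1/2}|.$$

We consider continuous operators $T:\Omega\to\mathbb R^n$ with positive last component. The next three notions are unaffected when $T$ is multiplied by a positive function, so we always normalize
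$$T=(F,1),\qquad F:\Omega\to\mathbb R^d .$$

- For $\Omega$ convex, $T$ is *strictly quasimonotone* if $\langle T(x),x'-x\rangle>0$ implies $\langle T(x'),x'-x\rangle\ge0$, and if for all $x\ne x'$ there is $z\in\,]x,x'[$ with $\langle T(z),x'-x\rangle\neq0$.
- A *potential* of $T$ on $V\subset\Omega$ is a function $f:V\to\mathbb R$ such that $\langle T(x),x'-x\rangle>0$ implies $f(x)<f(x')$.
- A *cycle* of $T$ is a list $x_0,\dots,x_N=x_0$ with $\langle T(x_k),x_{k+1}-x_k\rangle>0$ for all $k<N$.

If each $T(x)$ is a positive multiple of a subgradient at $x$ of a continuous semistrictly quasiconvex function, that function is a potential [5, Theorem 5]. A cycle obviously excludes a potential. Conversely, De Pascale and Pegon [6] recently proved that every operator without cycles has a lower semicontinuous quasiconvex potential.

For $F$ of class $C^1$ we set
$$X_j:=\partial_{\xi_j}-F_j\,\partial_s,\qquad M_{ij}:=X_jF_i,\qquad B:=\tfrac12(M+M^{\mathsf T}),\qquad A:=\tfrac12(M-M^{\mathsf T}).\tag{1}$$
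The fields $X_1,\dots,X_d$ span the kernel of $T$, and
$$[X_j,X_i]=-2A_{ij}\,\partial_s. \tag{2}$$
When $F$ carries an accent or a sequence index, the objects in (1) carry the same one.

In the economic setting $\Omega=(0,\infty)^n$, the vector $\xi$ lists the prices of the first $d$ goods, the last good has price one, and $s$ is income. A *demand function* is a continuous map $h:\Omega\to(0,\infty)^n$ with $(\xi,1)\cdot h(x)=s$. For $F=-(h_1,\dots,h_d)$ we have
$$\langle T(x),x'-x\rangle=s'-(\xi',1)\cdot h(x).$$
The weak axiom therefore follows from the property
$$x\neq x',\ \ \langle T(x),x'-x\rangle\ge0\quad\Longrightarrow\quad\langle T(x'),x'-x\rangle>0. \tag{3}$$
A cycle of $T$ violates the strong axiom, and so rules out utility maximization. The matrix $-M$ is the Slutsky matrix of the first $d$ goods. It determines the full Slutsky matrix through homogeneity and the budget identity.

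The classical test combines the Frobenius theorem with Ville's cycles (see [8], [9], [3]).

**Theorem 1.** *Let $F$ be of class $C^1$ near $x_0$, with $B$ positive definite. The following are equivalent:*

(a) *$A=0$ near $x_0$;*

(b) *near $x_0$, the operator $T$ is a positive multiple of the gradient of a $C^1$ strictly quasiconvex function;*

(c) *$T$ has no cycle in some neighborhood of $x_0$.*

The extensions of this test that we know all control the variation of $F$ across the kernel. Hosoya [7] assumes a local Lipschitz condition. Luzzatto, Türeli and War [12] integrate uniform limits of smooth fields whose defect of integrability decays fast enough, compared with an exponential of the size of their derivatives. Stepanov and Trevisan [14] treat Hölder data by means of Young's integral. Our purpose is to describe what happens when only $M$ is controlled.

## 3. Main result

We first extend (1) to continuous operators, using Slutsky's compensation of income.

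**Definition 2.** A continuous map $F:\Omega\to\mathbb R^d$ has *compensated derivative* $M(x)$ at $x=(\xi,s)$ if
$$F\big(\xi+y,\ s-F(x)\cdot y\big)=F(x)+M(x)y+o(|y|)\qquad\text{as }y\to0 .$$
The symmetric and antisymmetric parts of $M$ are again denoted by $B$ and $A$.

For $F$ of class $C^1$ this agrees with (1).

**Remark 3.** We shall use three transformation rules for smooth $F$.

(i) If $L$ is an invertible matrix, the map $L^{\mathsf T}F(L\xi,s)$ has compensated derivative $L^{\mathsf T}M(L\xi,s)L$. Thus a constant metric can be turned into the identity.

(ii) If $\hat F=F+G$, then
$$\hat M_{ij}=M_{ij}+X_jG_i-G_j\,\partial_sF_i-G_j\,\partial_sG_i. \tag{4}$$

(iii) Let $\Psi(x)=(\xi,s+\psi(x))$ be a diffeomorphism, and define $\tilde F$ by $\tilde F_i\circ\Psi=F_i-X_i\psi$. The chain rule gives $X_j(f\circ\Psi)=(\tilde X_jf)\circ\Psi$ for every smooth $f$. Taking $f=\tilde F_i$ and using (2), we obtain
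$$\tilde M_{ij}\circ\Psi=M_{ij}-X_jX_i\psi,\qquad \tilde A\circ\Psi=(1+\partial_s\psi)\,A. \tag{5}$$
So a vertical compression reduces the asymmetry in proportion. The change in $M$ involves only derivatives of $\psi$ along the kernel.

The next two facts are known for smooth demand (see [11], [8]). We prove them in the form needed here.

**Proposition 4.** (i) *Let $\Omega$ be convex, and let the continuous map $F$ have a compensated derivative with $B$ positive definite at every point. Then $T$ satisfies* (3) *and is strictly quasimonotone.*

(ii) *If $F$ is of class $C^1$ and $A(x)\ne0$, then $T$ has a cycle in every neighborhood of $x$.*

**Proof** (i) Let $v=x'-x\ne0$ and $\varphi(t)=\langle T(x+tv),v\rangle$. Suppose that $\varphi(t)=0$, and put $z=x+tv$. Then $v=(y,-F(z)\cdot y)$ with $y\neq0$, so Definition 2 gives $\varphi'(t)=y\cdot B(z)y>0$. Hence the continuous function $\varphi$ has at most one zero, at which it passes from negative to positive values. Both assertions follow.

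(ii) Write $M=M(x)$. The integral of $My\cdot dy$ over a suitably chosen oriented circle is positive. A fine inscribed polygon $y_0,\dots,y_N=y_0$ therefore satisfies
$$\sum_k My_k\cdot(y_{k+1}-y_k)=Nc\quad\text{with }c>0.$$
Choose real numbers $w_0,\dots,w_N=w_0$ with $w_{k+1}-w_k+My_k\cdot(y_{k+1}-y_k)=c$, and set
$$x_k=\big(\xi+ry_k,\ s-rF(x)\cdot y_k+r^2w_k\big).$$
Then $F(x_k)=F(x)+rMy_k+o(r)$, whence $\langle T(x_k),x_{k+1}-x_k\rangle=cr^2+o(r^2)$. For small $r$ this is a cycle. $\square$

The following lemma allows us to pass to the limit. Its argument, based on characteristics that cannot cross, is familiar from balance laws and from intrinsic graphs in Heisenberg groups (see [4], [2]).

**Lemma 5.** *Let $F_k\in C^\infty(\Omega,\mathbb R^d)$. If $(F_k)$ and $(M_k)$ are locally uniformly bounded, then $(F_k)$ is locally bounded in $C^{0,1/2}$. If $F_k\to F$ and $M_k\to M$ locally uniformly, then $F$ is locally $\frac12$-Hölder and $M$ is its compensated derivative at every point.*

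**Proof** Let $V\subset\Omega$ be a closed ball on which
$$|F_k|\le L,\qquad |M_k|\le L,\qquad |M_k-M_0|\le\eta,$$
where $M_0$ is a constant matrix and $\eta>0$. Let $V'$ be the concentric ball of half the radius.

For a unit vector $e\in\mathbb R^d$, consider the curves $t\mapsto(\xi+te,\sigma(t))$ with $\sigma'=-F_k\cdot e$. Those starting in $V'$ remain in $V$ for $0\le t\le t_0$, where $t_0>0$ does not depend on $k$ or $e$. Along them,
$$\tfrac{d}{dt}F_k=M_ke,\qquad \sigma''=-e\cdot M_ke. \tag{6}$$

Take $(\xi,s)$ and $(\xi,s+w)$ in $V'$ with $0<w\le\eta t_0^2$, and put $\Delta=F_k(\xi,s+w)-F_k(\xi,s)$. The two curves starting at these points never meet, so (6) gives $0<w-t\,e\cdot\Delta+\eta t^2$. If $\Delta\neq0$, choose $e=\Delta/|\Delta|$ and $t=\sqrt{w/\eta}$. We get
$$|F_k(\xi,s+w)-F_k(\xi,s)|\le2\sqrt{\eta w}. \tag{7}$$

Next let $x$ be interior to $V'$, and follow the curve with $e=y/|y|$ from $x$ for time $|y|$. By (6), it reaches a point $(\xi+y,\ s-F_k(x)\cdot y+w)$ with $|w|\le L|y|^2/2$. At that point $F_k$ differs from $F_k(x)+M_0y$ by at most $\eta|y|$. In view of (7),
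$$\big|F_k(\xi+y,\ s-F_k(x)\cdot y)-F_k(x)-M_0y\big|\le\big(\eta+\sqrt{2L\eta}\,\big)|y| \tag{8}$$
for small $y$, uniformly in $k$ and locally uniformly in $x$.

With $M_0=0$ and $\eta=L$, inequalities (7) and (8) give the Hölder bound. For the last assertion, center $V$ at $x$ and take $M_0=M(x)$. If $V$ is small and $k$ is large, $\eta$ is as small as we wish, while $L$ stays fixed. Letting $k\to\infty$ in (8) completes the proof. $\square$

We now come to the main construction. We first make the operator almost symmetric on a family of thin disjoint slabs that meets every vertical line at short intervals. We then inflate the slabs and compress everything else, in the spirit of Denjoy's blow-up of leaves. The essential point is that the change in $M$ does not depend on the strength of the compression.

**Lemma 6.** *There is a constant $C_0=C_0(d)\geq1$ with the following property. Let $U\subset\mathbb R^n$ be open, let $F\in C^\infty(U,\mathbb R^d)$ satisfy $|A|\le1$, let $K\subset U$ be compact, and let $\delta>0$. Then there is $\tilde F\in C^\infty(U,\mathbb R^d)$, equal to $F$ outside a compact subset of $U$, such that*
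$$|\tilde F-F|<\delta,\qquad|\tilde M-M|\le C_0,\qquad|\tilde A|\le C_0|A|+\delta\qquad\text{on }U,$$
*and $|\tilde A|<\delta$ on $K$.*

**Proof** Let $K'\subset U$ be a compact neighborhood of $K$. The construction depends on a small parameter $r>0$ and takes place within distance $O(r)$ of $K'$. Multiplying $F$ by a cutoff that equals one near $K'$, we may regard it as a compactly supported smooth map on $\mathbb R^n$, with $|A|\le 1$ near $K'$.

The letter $C$ denotes constants depending only on $d$. The constants in $O(\cdot)$ may also depend on $F$ and $K'$, but not on $r$ or on any index. All estimates are asserted for sufficiently small $r$.

*Step 1: boxes.* For $a\in\mathbb Z^d$ set
$$y_a=\xi-ra,\qquad Z_a(x)=s+F(x)\cdot y_a-\tfrac12\,y_a\cdot B(x)y_a .$$
Where $|y_a|_\infty\le2r$, the Euclidean derivatives of $Z_a$ of orders one and two are $O(1)$. Since $M^{\mathsf T}-B=-A$, we also have there
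$$\partial_sZ_a=1+O(r),\qquad X_iZ_a=-(Ay_a)_i+O(r^2),\qquad X_jX_iZ_a=-A_{ij}+O(r). \tag{9}$$

Put $N_0=6\cdot9^d$ and $H=N_0(16d+9)+2$. For $\nu=(a,m)\in\mathbb Z^d\times\mathbb Z$ define
$$u_\nu=\frac{y_a}{r},\qquad v_\nu=\frac{Z_a}{r^2}-mH,\qquad Q_\nu=\{|u_\nu|_\infty\le2,\ |v_\nu|\le H\}.$$
Each box $Q_\nu$ has diameter $O(r)$. Let $J$ be the finite set of those $\nu$ for which $Q_\nu$ meets $K'$.

We claim that, for $\nu=(a,m)\in J$ and $|b-a|_\infty\le4$,
$$\text{the oscillation of }(Z_b-Z_a)/r^2\text{ on }Q_\nu\text{ is at most }16d+1. \tag{10}$$
Indeed, let $x,x'\in Q_\nu$. From $Z_a(x')-Z_a(x)=O(r^2)$ we get $s'-s+F(x)\cdot(\xi'-\xi)=O(r^2)$. Hence
$$F(x')-F(x)=M(x)(\xi'-\xi)+O(r^2).$$
With $c=r(a-b)$ we have
$$Z_b-Z_a=F\cdot c-c\cdot By_a-\tfrac12\,c\cdot Bc .$$
The increment of this function from $x$ to $x'$ is therefore $c\cdot A(x)(\xi'-\xi)+O(r^3)$. Since $|c|$ and $|\xi'-\xi|$ are at most $4\sqrt d\,r$, the claim follows.

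Consequently, each $Q_\nu$ with $\nu\in J$ meets at most $N_0$ boxes $Q_{(b,m')}$. There are $9^d$ possible values of $b$. For each of them, $Z_b/r^2$ oscillates by at most $3H$ on $Q_\nu$, which leaves at most six values of $m'$.

*Step 2: disjoint slabs.* We choose numbers $\ell_\nu\in[-H+2,H-2]$, for $\nu\in J$, so that the slabs
$$\Sigma_\nu=\{|u_\nu|_\infty\le2,\ |v_\nu-\ell_\nu|\le2\}\subset Q_\nu$$
are pairwise disjoint. This is done one index at a time. At most $N_0$ previously chosen slabs meet $Q_\nu$. By (10), the function $v_\nu$ oscillates by at most $16d+5$ on each of them. Each therefore excludes an interval of values of $\ell_\nu$ of length at most $16d+9$. As $2H-4>N_0(16d+9)$, an admissible value remains.

We call $\{|u_\nu|_\infty\le1,\ |v_\nu-\ell_\nu|\le1\}$ the *core* of $\Sigma_\nu$.

*Step 3: removing the asymmetry in the cores.* Fix $\beta\in C_c^\infty((-2,2)^n)$ with $\beta=1$ on $[-1,1]^n$. Let $A_\nu$ be the value of $A$ at some point of $Q_\nu\cap K'$, and set
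$$G=-r\sum_{\nu\in J}\beta(u_\nu,\,v_\nu-\ell_\nu)\,A_\nu u_\nu,\qquad\hat F=F+G .$$
The terms of this sum have disjoint supports. By (9), on $\Sigma_\nu$ we have
$$|G|\le C|A_\nu|\,r,\qquad|X_jG|\le C|A_\nu|,\qquad|\partial_sG|\le C|A_\nu|/r. \tag{11}$$
Moreover $|A_\nu|\le1$, and $A_\nu=A+O(r)$ on $\Sigma_\nu$. Thus (4) yields
$$|\hat M-M|\le C|A|+O(r)\quad\text{everywhere.} \tag{12}$$
On the core of $\Sigma_\nu$ we have $G=-A_\nu y_a$, so (4) gives $\hat M=M-A_\nu+O(r)$. Hence
$$\hat A=O(r)\quad\text{on the cores.} \tag{13}$$

*Step 4: inflating the cores.* Fix nonnegative functions $\alpha\in C_c^\infty((-1,1)^d)$ and $\chi,\gamma\in C_c^\infty((-1,1))$ such that
$$\sum_{a\in\mathbb Z^d}\alpha(\cdot-a)=1,\qquad\sum_{m\in\mathbb Z}\chi(\cdot-m)=1,\qquad\int\gamma=1 .$$
Then $\int\chi=1$, so the function
$$\zeta_\nu(v)=\int_{-\infty}^v\big[H\gamma(w-\ell_\nu)-\chi(w/H)\big]\,dw$$
has compact support in $(-H,H)$. It is bounded by $C$, together with its first two derivatives. Set
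$$\kappa=\sqrt r,\qquad\psi=(1-\kappa)\,r^2\sum_{\nu\in J}\alpha(u_\nu)\,\zeta_\nu(v_\nu).$$
At each point at most $N_0$ terms are nonzero.

The function $\vartheta=\sum_{\nu\in J}\alpha(u_\nu)\chi(v_\nu/H)$ takes values in $[0,1]$ and equals one on $K'$. This is because the same sum over all $\nu\in\mathbb Z^d\times\mathbb Z$ is identically one, and the term of index $\nu$ is supported in $Q_\nu$. By (9),
$$1+\partial_s\psi=1-(1-\kappa)\vartheta+(1-\kappa)H\sum_{\nu\in J}\alpha(u_\nu)\gamma(v_\nu-\ell_\nu)+O(r). \tag{14}$$
The last sum is nonnegative and vanishes outside the cores. In particular $\kappa/2\le1+\partial_s\psi\le C$. Hence $\Psi(x)=(\xi,s+\psi(x))$ is a diffeomorphism of $U$. It is the identity outside the boxes and moves points by $O(r^2)$.

We now estimate the derivatives of $\psi$ along the fields $\hat X_i=X_i-G_i\partial_s$. On $Q_\nu$, relations (9) and (11) give $|\hat X_iZ_a|\le Cr$. Furthermore,
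$$\hat X_j\hat X_iZ_a=X_jX_iZ_a-G_j\,\partial_sX_iZ_a-(X_jG_i-G_j\partial_sG_i)\,\partial_sZ_a-G_i\,\hat X_j\partial_sZ_a .$$
The first and third terms are bounded by $C$, and the other two are $O(r)$. Also, $\hat X_iu_\nu$ is the $i$-th coordinate vector divided by $r$. The chain rule therefore gives
$$|\hat X_i\psi|\le Cr,\qquad|\hat X_j\hat X_i\psi|\le C. \tag{15}$$

*Step 5: conclusion.* Define $\tilde F$ by $\tilde F_i\circ\Psi=\hat F_i-\hat X_i\psi$. It is smooth and equals $F$ outside the boxes. From (5), (11), (12) and (15) we obtain
$$\tilde F\circ\Psi=F+O(r),\qquad|\tilde M\circ\Psi-M|\le C,\qquad\tilde A\circ\Psi=(1+\partial_s\psi)\hat A .$$
On the cores, the last expression is $O(r)$ by (13). Outside the cores, (14) shows that $1+\partial_s\psi\le1+O(r)$, and that $1+\partial_s\psi=\sqrt r+O(r)$ at the points of $K'$. Together with (12), this gives
$$|\tilde A\circ\Psi|\le C|A|+O(r)\ \text{ on }U,\qquad\tilde A\circ\Psi=O(\sqrt r)\ \text{ on }K' .$$
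Finally, $\Psi^{-1}(K)\subset K'$, and composition with $\Psi$ changes $F$, $M$ and $A$ by $O(r^2)$. The lemma follows by taking $r$ small. $\square$

We can now prove the main result.

**Theorem 7.** *For every $n\ge3$ there is a constant $C_n\ge1$ with the following property. Let $\Omega\subset\mathbb R^n$ be open, let $F\in C^1(\Omega,\mathbb R^d)$, let $g$ be a metric with $|A|_g\le1$ on $\Omega$, and let $\varepsilon$ be a tolerance.*

(i) *There is $\tilde F\in C^\infty(\Omega,\mathbb R^d)$ such that, on $\Omega$,*
$$|\tilde F-F|<\varepsilon,\qquad|\tilde M-M|_g\le C_n,\qquad|\tilde A|_g<\varepsilon .$$

(ii) *There is a locally $\frac12$-Hölder map $\tilde F$, whose compensated derivative exists everywhere and is continuous, such that, on $\Omega$,*
$$|\tilde F-F|<\varepsilon,\qquad|\tilde M-M|_g\le C_n,\qquad\tilde A=0 .$$
*It can be chosen so that $(\tilde F,1)$ has a cycle in every nonempty open subset of $\Omega$.*

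**Proof** (i) We may assume $\varepsilon\le1$. By approximation in the fine $C^1$ topology, we first replace $F$ by a smooth map. We arrange that this changes $F$ by less than $\varepsilon/2$, and $M$ by at most $1$ in the norm $|\cdot|_g$. Now $|A|_g\le2$.

Choose a locally finite family of open sets $U_\iota$ with compact closure in $\Omega$, and compact sets $K_\iota\subset U_\iota$ covering $\Omega$, such that:

- on each $U_\iota$ we have $\frac12g_\iota\le g\le2g_\iota$ for some constant metric $g_\iota$;
- the family splits into $n+1$ classes, each consisting of pairwise disjoint sets.

For example, take a sufficiently fine triangulation of $\Omega$. The open stars of the vertices of its barycentric subdivision, grouped by the dimension of the corresponding simplex, have these properties.

Put $D=4C_0+1$ and $\delta=\varepsilon/\big(2(n+1)D^n\big)$. Suppose that the current smooth map satisfies $|A|_g\le t$ on $U_\iota$, with $t\ge1$. By Remark 3(i), we can apply Lemma 6 in the constant metric $2tg_\iota$. This gives a modification, compactly supported in $U_\iota$, with
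$$|\tilde F-F|<\delta,\qquad|\tilde M-M|_g\le4C_0t,\qquad|\tilde A|_g\le4C_0|A|_g+\delta,$$
and with $|\tilde A|_g<\delta$ on $K_\iota$.

We do this simultaneously on all sets of the first class, then on those of the second class, and so on. After $i$ stages we have $|A|_g\le2D^i$. The total change in $M$, including the initial smoothing, is therefore at most
$$1+\sum_{i=1}^{n+1}8C_0D^{i-1}\le C':=2D^{n+1}.$$
The total change in $F$ is less than $\varepsilon/2+(n+1)\delta\le\varepsilon$.

Every point belongs to some $K_\iota$. At that point $|A|_g<\delta$ after the corresponding stage, and $|A|_g<D^n\delta<\varepsilon$ at the end. This proves (i) with the constant $C'$.

(ii) Let $V_1,V_2,\dots$ be open balls forming a basis of the topology of $\Omega$, and put $\delta_k=2^{-k}/(3C')$. We construct smooth maps $F_k$ with $|A_k|_g<\delta_k$. Part (i) provides $F_1$, with $|F_1-F|<\varepsilon/2$ and $|M_1-M|_g\le C'$.

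Suppose that $F_k$ is given. Add to it a smooth perturbation, compactly supported in $V_k$, which changes $M_k$ by at most $\delta_k$ in the norm $|\cdot|_g$ and makes the antisymmetric part nonzero at some point of $V_k$. If $A_k$ already has this property, add nothing. Otherwise, by (4), a small multiple of a cutoff of $(\xi_2-\xi_2^0,0,\dots,0)$ around a point $x^0\in V_k$ will do.

By Proposition 4(ii), the perturbed operator has a cycle in $V_k$. Apply (i) to it in the metric $2\delta_kg$. We obtain a smooth $F_{k+1}$ with
$$|A_{k+1}|_g<\delta_{k+1},\qquad|M_{k+1}-M_k|_g\le\delta_k+2C'\delta_k\le2^{-k}.$$

Both modifications can be made smaller than any tolerance. We can thus require $|F_{k+1}-F_k|<2^{-k-1}\varepsilon$. Each cycle consists of finitely many strict inequalities. Once it has been created, we also require all later modifications to be so small at its points that these inequalities remain strict in the limit.

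The sequences $(F_k)$ and $(M_k)$ converge locally uniformly to some $\tilde F$ and $\tilde M$. The field $\tilde M$ is continuous and symmetric, and
$$|\tilde F-F|<\varepsilon,\qquad|\tilde M-M|_g\le C'+1 .$$
By Lemma 5, $\tilde F$ is locally $\frac12$-Hölder and has compensated derivative $\tilde M$. The operator $(\tilde F,1)$ has a cycle in every $V_k$. We take $C_n=C'+1$. $\square$

The hypothesis $|A|_g\le1$ can always be met, by taking $g=(1+|A|)I$. Since continuous maps can be approximated by $C^1$ maps within any tolerance, *every* continuous $F$ is a uniform limit of maps with a continuous symmetric compensated derivative. A different choice of metric preserves positivity.

**Corollary 8.** *Put $c_n=1/(2C_n)$. Let $\Omega$ be convex, and let $F\in C^1(\Omega,\mathbb R^d)$ have $B$ positive definite and $|A|_B\le c_n$ on $\Omega$. Then, for every tolerance, the approximations in both parts of Theorem 7 can be chosen with*
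$$\tfrac12B\le\tilde B\le\tfrac32B .$$
*In particular, $T$ is a uniform limit of strictly quasimonotone operators that have a continuous, symmetric, positive definite compensated derivative and no potential on any nonempty open set.*

**Proof** Apply Theorem 7 with $g=c_nB$. Then $|\tilde B-B|_B\le|\tilde M-M|_B\le\frac12$. The conclusion follows from Proposition 4(i). $\square$

For demand functions, the Slutsky matrix is understood as $-M$ in the sense of Definition 2.

**Corollary 9.** *Let there be $n\ge3$ goods.*

(i) *Every demand function is a uniform limit of demand functions whose Slutsky matrix exists everywhere and is continuous and symmetric.*

(ii) *Suppose that the demand function is of class $C^1$, with $B$ positive definite and $|A|_B\le c_n$. Then these Slutsky matrices can also be taken negative definite. The approximating demands then satisfy the weak axiom, and they can be chosen to violate the strong axiom in every nonempty open set.*

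(iii) *There are $C^\infty$ demand functions $h_k$ whose Slutsky matrices are locally uniformly bounded and locally uniformly negative definite, such that $|A_k|+|A_k|_{B_k}\to0$ uniformly on $\Omega$, and which converge uniformly to a smooth demand function violating the strong axiom.*

**Proof** A map $\tilde F$ determines $\tilde h=(-\tilde F,\ s+\xi\cdot\tilde F)$. For a sufficiently small tolerance, $\tilde h$ is positive and uniformly as close to $h$ as we wish. Assertions (i) and (ii) thus follow from Theorem 7, Corollary 8 and (3).

For (iii), start from a Cobb–Douglas demand, for which $A=0$ and $B$ is positive definite. A small compactly supported smooth perturbation gives a demand with $|A|_B\le c_n$ and $A\not\equiv0$. It has a cycle by Proposition 4(ii). Apply Corollary 8 with part (i) of Theorem 7 and suitable tolerances tending to zero. $\square$

It remains to see how sharp Theorem 7(i) is. Letting the tolerance tend to zero, we obtain a sequence that is locally bounded in $C^{0,1/2}$ by Lemma 5, and that satisfies $|B_k-B|_g\le C_n$. The exponent cannot be increased, and the bound cannot be improved except for the value of the constant.

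**Proposition 10.** *Let $F_k,F\in C^1(\Omega,\mathbb R^d)$, and suppose that $F_k\to F$ and $A_k\to0$ locally uniformly.*

(i) *If the maps $s\mapsto F_k(\xi,s)$ satisfy a Hölder condition of order $\alpha>\frac12$, locally uniformly in $x$ and uniformly in $k$, then $A=0$.*

(ii) *If $g$ is a metric, $\rho$ is a constant and $|B_k-B|_g\le\rho$ on $\Omega$ for all $k$, then $|A|_g\le\rho$ on $\Omega$.*

**Proof** From (1),
$$2A_{ij}=\partial_{\xi_j}F_i-\partial_{\xi_i}F_j-\big(F_j\partial_sF_i-F_i\partial_sF_j\big),$$
$$2B_{ij}=\partial_{\xi_j}F_i+\partial_{\xi_i}F_j-\partial_s(F_iF_j). \tag{16}$$

(i) Fix $\alpha'\in(\frac12,\alpha)$. By interpolation, $F_k\to F$ locally in $C^{0,\alpha'}$ with respect to $s$, locally uniformly in $\xi$. Young's inequality [15] states that, for $C^1$ functions $f_1,f_2$ on a compact interval,
$$\Big|\int f_1f_2'\,ds\Big|\le\mathrm{const}\cdot\|f_1\|_{C^{0,\alpha'}}\|f_2\|_{C^{0,\alpha'}} .$$
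After multiplication by a test function, it allows us to pass to the limit in the quadratic terms of $A_k$. The linear terms converge as well. Thus $A_k\to A$ in the sense of distributions, and $A=0$.

(ii) Fix $x_0\in\Omega$. By Remark 3(i), we may assume that $g(x_0)=I$ and $A_{12}(x_0)=|A(x_0)|$. Freeze $\xi_3,\dots,\xi_d$ and keep only the first two components of $F$ and $F_k$. We are then in the case $d=2$, with matrices satisfying $|B_k-B|\le\rho|g|$.

Choose $c$ such that $B(x_0)+cI$ is positive definite, and set
$$P(x)=\big(F+c\xi,\ s+F\cdot\xi+\tfrac c2|\xi|^2\big).$$
Define $P_k$ from $F_k$ in the same way. The differential of the last component of $P$ is $ds+F\cdot d\xi+\xi\cdot d(F+c\xi)$. Evaluating on the frame $(X_1,X_2,\partial_s)$, we find
$$\det DP=\det(M+cI)=\det(B+cI)+A_{12}^2 ,$$
and likewise for $P_k$. In particular, $P$ is a diffeomorphism on a neighborhood of the closure of a small open ball $V$ about $x_0$.

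Let $\phi\in C_c(P(V))$. By the degree formula, for large $k$,
$$\int_V\phi(P_k)\det DP_k=\int_V\phi(P)\det DP .$$
The Jacobians $\det DP_k$ are uniformly bounded on $V$, and $\phi(P_k)\to\phi(P)$ uniformly. Hence $\det DP_k\to\det DP$ weakly-$*$ in $L^\infty(V)$.

By (16), we also have $B_k\to B$ weakly-$*$. Expanding $\det(B_k+cI)$ around $B+cI$ and using $A_k\to0$, we conclude that
$$\det(B_k-B)\longrightarrow A_{12}^2\qquad\text{weakly-}*\text{ in }L^\infty(V).$$
Therefore $A_{12}^2\le\rho^2|g|^2$ on $V$. At $x_0$ this is the desired inequality. $\square$

**Remark 11.** Let $F$ be of class $C^1$ with $B$ positive definite, and let $\rho>0$. Consider smooth approximations of $F$, converging locally uniformly, whose asymmetry tends locally uniformly to zero and which satisfy
$$(1-\rho)B\le B_k\le(1+\rho)B .$$
By Theorem 7(i) they exist if $|A|_B\le\rho/C_n$. By Proposition 10(ii) they exist only if $|A|_B\le\rho$. Up to a dimensional constant, the asymmetry of the limit is thus the amplitude with which the substitution effects must oscillate in order to hide it. We leave open whether the only requirement $B_k>0$, with no upper bound, places any restriction on $|A|_B$.
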